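\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Minimal angle spread in the probability simplex\\
via an exchange of two coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Bauschke--DiBerardino formula for the minimal
angle spread in the probability simplex.
The proof applies the Cauchy--Schwarz inequality once, after exchanging two
coordinates.
It needs no calculus, and it also identifies all optimal distributions.
\end{abstract}

\section{Introduction}

In all that follows, we work in
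\begin{equation}
\boxed{\;\RR^n,\ n\geq 3,\ \text{with the standard inner product
$\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$.}\;}
\end{equation}
With $\one:=(1,\ldots,1)$, the probability simplex and the uniform
distribution are
\begin{equation}
\boxed{\;\Delta:=\big\{x\in\RR^n_+ \;\big|\; x_1+\cdots+x_n=1\big\}
\quad\text{and}\quad u:=\tfrac1n\one.\;}
\end{equation}
For $p\in\Delta\smallsetminus\{u\}$, the line through $u$ and $p$ meets
$\Delta$ in a segment with endpoints $a=a(p)$ and $b=b(p)$, listed in either
order. This is the longest segment in $\Delta$ that contains $u$ and $p$.
The angle $\measuredangle(a,b)$ between the vectors $a$ and $b$ is called the
\emph{angle spread} with respect to $p$. Finding its least value amounts to
solving
\begin{equation}
\tag{P}\label{e:P}
\max_{p\in\Delta\smallsetminus\{u\}}
\frac{\scal{a(p)}{b(p)}}{\|a(p)\|\,\|b(p)\|}.
\end{equation}
The \emph{purpose of this note} is to give a \emph{short proof} of the following
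theorem.

\begin{theorem}[Bauschke and DiBerardino {\cite[Theorem~1.1]{BD}}]
\label{t:main}
Problem \eqref{e:P} has optimal value
\begin{equation}
\frac{n-2}{n+2},
\end{equation}
which is attained for the endpoints $a^*=\tfrac1n(2,1,\ldots,1,0)$ and
$b^*=\tfrac1n(0,1,\ldots,1,2)$. The least angle spread therefore equals
\begin{equation}
\label{e:angle}
\arccos\Big(\frac{n-2}{n+2}\Big).
\end{equation}
\end{theorem}

The theorem was motivated by the design of learning experiments in cognitive
science; see \cite[Section~7]{BD}. The only earlier proof that we know of is
the original one. It expresses $a$ and $b$ in terms of $p$, equalizes $n-2$
coordinates by an averaging argument, and reduces the squared cosine to a
rational function of two variables and then of one. The last function, a
quotient of two quartics, is maximized by factoring the degree-six numerator
of its derivative.

Our approach is to rescale $a$ and $b$ so that they add up to $\one$.
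The inner product $s$ of the rescaled vectors is at most $(n-2)/4$, by a
termwise estimate. Exchanging two coordinates of one vector preserves its norm
and raises the inner product to $1+s$. Hence the cosine is at most $s/(1+s)$,
which gives the sharp bound.

Section~\ref{sec:aux} contains this estimate, and Section~\ref{sec:ab} the
rescaling. In Section~\ref{sec:max}, we deduce Theorem~\ref{t:main} and read off
all solutions of \eqref{e:P}.

Some of the ingredients have appeared before. The zero coordinates of $a$ and
$b$ are used in \cite[Section~6]{BD}, and the square in the numerator of the
cosine is completed in \cite[Section~5]{BD}. Rearranging coordinates to increase
an inner product is classical \cite[Chapter~X]{HLP}; for its combination with
the Cauchy--Schwarz inequality in the context of cosine similarity, see Ai
\cite[Theorem~1]{Ai}. Our proof invokes no result from these works.

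Our notation is that of \cite{BD}; in particular, $\RR^n_+$ is the set of
vectors with nonnegative coordinates.

\section{An auxiliary inequality}
\label{sec:aux}

The only estimate we need is the following.

\begin{lemma}
\label{l:swap}
Let $x,y\in\RR^n_+$ satisfy $x+y=\one$ and $x_n=y_1=0$. Then
\begin{equation*}
\frac{\scal{x}{y}}{\|x\|\,\|y\|}\leq\frac{n-2}{n+2}.
\end{equation*}
\end{lemma}

\begin{proof}
We have $x=(1,x_2,\ldots,x_{n-1},0)$ and $y=(0,y_2,\ldots,y_{n-1},1)$.
Because $t(1-t)=\tfrac14-(t-\tfrac12)^2\leq\tfrac14$ for all $t\in\RR$,
\begin{equation}
\label{e:num}
0\leq s:=\scal{x}{y}=\sum_{i=2}^{n-1}x_i(1-x_i)\leq\frac{n-2}{4}.
\end{equation}
Exchange the first and last coordinates of $y$ to obtain
$\tilde y:=(1,y_2,\ldots,y_{n-1},0)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\|x\|\,\|y\|=\|x\|\,\|\tilde y\|\geq\scal{x}{\tilde y}=1+s.
\end{equation}
Therefore
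\begin{equation}
\label{e:chain}
\frac{\scal{x}{y}}{\|x\|\,\|y\|}
\leq\frac{s}{1+s}
=1-\frac{1}{1+s}
\leq 1-\frac{4}{n+2}
=\frac{n-2}{n+2},
\end{equation}
as claimed.
\end{proof}

\section{Rescaling the relative boundary points $a$ and $b$}
\label{sec:ab}

Let $p\in\Delta\smallsetminus\{u\}$, and write $a=a(p)$ and $b=b(p)$.
Every point of the line through $u$ and $p$ has coordinate sum $1$.
If all coordinates of such a point are positive, then it can be moved slightly
in both directions along the line without leaving $\Delta$, so it is not an
endpoint of $[a,b]$. Thus $a$ and $b$ each have a zero coordinate, and
\begin{equation}
\label{e:u}
u=(1-\lambda)a+\lambda b\quad\text{for some $\lambda$ with } 0<\lambda<1.
\end{equation}
Since $u$ has no zero coordinate, $a$ and $b$ cannot vanish at the same index.
Permutations of the coordinates preserve $\Delta$, $u$, and the inner product,
so we may assume that $a_n=b_1=0$. By \eqref{e:u}, the vectors
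\begin{equation}
\label{e:xy}
x:=n(1-\lambda)a\quad\text{and}\quad y:=n\lambda b
\end{equation}
then satisfy the hypotheses of Lemma~\ref{l:swap}.

\section{Maximizing the cosine}
\label{sec:max}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For any $p\in\Delta\smallsetminus\{u\}$, the vectors in \eqref{e:xy} are
positive multiples of $a$ and $b$. Hence Lemma~\ref{l:swap} gives
\begin{equation}
\frac{\scal{a}{b}}{\|a\|\,\|b\|}
=\frac{\scal{x}{y}}{\|x\|\,\|y\|}
\leq\frac{n-2}{n+2}.
\end{equation}
Now take $p=b^*$. The point $u+t(p-u)=\tfrac1n(1-t,1,\ldots,1,1+t)$ lies in
$\Delta$ exactly when $-1\leq t\leq 1$, so the endpoints are $a^*$ and $b^*$.
They attain the bound because
\begin{equation}
\scal{a^*}{b^*}=\frac{n-2}{n^2}
\quad\text{and}\quad
\|a^*\|^2=\|b^*\|^2=\frac{n+2}{n^2}.
\end{equation}
As $\arccos$ is decreasing, the least angle spread is \eqref{e:angle}.
\end{proof}

\begin{remark}
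The proof also yields every solution of \eqref{e:P}. If $p$ is optimal, then
\eqref{e:chain} forces $s=(n-2)/4$, and so $x_i=y_i=\tfrac12$ for
$2\leq i\leq n-1$ by \eqref{e:num}. Normalizing $x$ and $y$ to have coordinate
sum $1$ gives $(a,b)=(a^*,b^*)$, up to the permutation made in
Section~\ref{sec:ab}. Conversely, every $p\in[a^*,b^*]\smallsetminus\{u\}$ has
the endpoints $a^*$ and $b^*$. The solutions of \eqref{e:P} are thus precisely
the points
\begin{equation}
u+t(e_i-e_j),\quad\text{where } i\neq j \text{ and } 0<t\leq\tfrac1n,
\end{equation}
and where $e_1,\ldots,e_n$ are the standard unit vectors.
\end{remark}

\end{document}
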